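# Limits of Storage Sharing in Robust Multi-stage Operation of a Single Bus

Claude

*Autonomous unpublished manuscript*

***Abstract*—A grid with several renewable sources can lack ramping capability on several time scales. The robust dispatch scheme of Zou, Lin, Aliprantis and Chen divides the storage into private slices, and it is natural to ask how much could be saved by sharing it. We study this question for one bus with $m$ rate-limited sources in constant bounds, $n$ ramp-limited generators, lossless storage without a power limit, and arbitrarily long horizons. Let $A_+$ be the area by which the ramp curve of the sources exceeds that of the generators. We give a causal algorithm with private slices of total size $A_+$. We prove that every causal algorithm needs at least $2A_+/45$, provided that the surplus area between the shortfalls is at most $A_+$. We then construct systems with $K$ sources and $K$ generators in which perfect foresight needs about one unit of storage, while every causal algorithm needs about $K$ units, so that private slices are asymptotically optimal. This gap is nearly the largest possible: for $K=\min\{m,n\}$, the worst-case ratio of multi-stage to two-stage storage requirements lies between $K$ and $K+2\sqrt K+2$.**

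## I. Introduction

Energy storage lets slow generators serve a net-demand that moves faster than they can. An operator who commits resources a day ahead must therefore decide how much storage is enough. The answer depends on what the operator is assumed to know. Two-stage robust models [3], [4] allow the dispatch to depend on the entire net-demand sequence. Multi-stage models [1], [2], [5], [6] allow it to depend only on the past and present.

Zou, Lin, Aliprantis and Chen [1] solved the multi-stage problem for one source and one generator. Suppose that the net-demand stays in a constant band of width $G$ and moves at rate at most $\Delta$, and that the generator ramps at rate $R<\Delta$. Over long horizons, and up to time discretization, the storage needed is

$$\frac{G^2}{2R}-\frac{G^2}{2\Delta}.\tag{1}$$

This is the area between the demand and the generator output during one extreme ramp. For larger systems, [1] splits the demand among virtual generator-storage pairs (VGSPs), each with a private slice of the storage. This yields a sufficient condition, but no accompanying lower bound.

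Other work gives partial information. Two-stage feasibility is known not to imply multi-stage feasibility [2], [5]. Li, Shetty, Poolla and Varaiya [7] call the resulting cost ratio the *price of causality*. They bound it by linear programs and compute it in special cases, including certain battery fleets. Flexibility envelopes [8] and the recent screening method of Zhang et al. [9] compare required and available ramping at every duration, and thereby identify the durations at which a fleet falls short. To our knowledge, none of these works answers the following question: when shortfalls occur at several durations, can the same storage cover all of them?

We address this question for a single bus with constant uncertainty bounds and lossless storage (Section II). Our main tool is a family of *nested ramps*. Slow sources start first, and faster sources start at times chosen so that their shortfalls arrive back to back.

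In Section III, we use randomized nested ramps to show that the total shortfall area $A_+$ determines the storage requirement within a factor of $22.5$, whenever the surplus area between the shortfalls is at most $A_+$. The factor does not depend on the numbers of sources and generators. In Section IV, we construct systems in which foresight allows almost perfect sharing and causality allows almost none. With a matching upper bound, this shows that the worst-case price of causality for storage capacity in our model is $(1+o(1))\min\{m,n\}$.

## II. System Model

We use the model of [1] with constant bounds and no binding transmission limits. Time slots are $t=1,\dots,T$, and renewable supply is not curtailed. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

### A. Demand Side

There are $m$ sources. Source $j$ may follow any sequence with

$$0\le D_j(t)\le G_j,\qquad |D_j(t+1)-D_j(t)|\le\Delta_j,$$

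regardless of what the other sources do. The operator observes each source. The total net-demand is $D(t)=\sum_jD_j(t)$. We call $\sigma_j=G_j/\Delta_j$ the *crossing time* of source $j$.

### B. Supply Side

There are $n$ generators, with

$$P_i^{\min}\le P_i(t)\le P_i^{\max},\qquad |P_i(t+1)-P_i(t)|\le R_i .$$

Generator $i$ has range $C_i=P_i^{\max}-P_i^{\min}$ and crossing time $\tau_i=C_i/R_i$. All ranges and rates are positive. We assume $\sum_iP_i^{\min}\le0$ and $\sum_iP_i^{\max}\ge\sum_jG_j$, since otherwise no finite storage works for all horizons.

The storage level satisfies $0\le q(t)\le Q$. Power balance requires the storage to supply

$$\Phi(t)=q(t-1)-q(t)=D(t)-\sum_iP_i(t).$$

We impose no power limit, so our lower bounds also hold under any power limit. For every interval $I$ of slots,

$$\Big|\sum_{t\in I}\Phi(t)\Big|\le Q.\tag{2}$$

In particular, any $L$ consecutive slots contain one with $\Phi(t)\ge-Q/L$.

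### C. Storage Requirements

**Definition 1** (Storage Requirements)**.** An algorithm chooses $q(0)$ before seeing any demand. It is *robust* if it meets all constraints for all demand sequences. It is *causal* if its dispatch at time $t$ depends only on the demands up to $t$. The *multi-stage requirement* $Q_{\rm ms}$ is the infimum of the capacities $Q$ for which a causal robust algorithm exists for every $T$. The *two-stage requirement* $Q_{\rm 2s}$ is defined in the same way without causality.

**Definition 2** (Shortfall Curve)**.** For a duration $s\ge0$, let

$$\omega(s)=\sum_j\min\{\Delta_js,G_j\},\qquad f(s)=\sum_i\min\{R_is,C_i\},\qquad g=\omega-f.$$

A *band* is a maximal interval of positive integers on which $g>0$. Let $B$ be the number of bands. The *shortfall area* is $A_+=\sum_{s\ge1}g(s)_+$. The *surplus area* $A_-$ is the sum of $g(s)_-$ over the integers between the first and last bands. The *single-ramp estimate* is

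$$Q_{\rm ramp}=\max_I\sum_{s\in I}g(s),$$

where $I$ ranges over finite, possibly empty, intervals of positive integers.

The function $g$ starts at zero and is eventually constant and non-positive. We have

$$B\le\min\{m,n\}.\tag{3}$$

Indeed, $g$ is piecewise linear, with concave kinks only at the $\sigma_j$ and convex kinks only at the $\tau_i$. Each band $[a,b]$ forces a concave kink in $(a-1,b+1)$, and these intervals are disjoint. If we pick one point in each band, there must be a convex kink strictly between consecutive points, and another after the last.

## III. Bounds on the Multi-stage Requirement

### A. Necessary Conditions

All our demand sequences are generated from a single control sequence $y(t)$. Each source rises as fast as it can, but stays $\min\{\sigma_j,y(t)\}$ slots of ramping below its upper bound.

**Lemma 3** (Nested Ramps)**.** *Let $y(t)\ge0$ be non-increasing. There is an admissible demand sequence, whose value at time $t$ depends only on $y$ up to time $t$, with the following property. If $t<u\le t+y(t)$, and $r+y(r)\le u$ for all $t<r\le u$, then every feasible dispatch satisfies*

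$$\Phi(u)\ge\Phi(t)+g(u-t).\tag{4}$$

*Proof.* Let $D_j(t)=G_j-\Delta_jd_j(t)$, where

$$d_j(t)=\max_{r\le t}\big[\min\{\sigma_j,y(r)\}-(t-r)\big].$$

Then $0\le d_j(t)\le\sigma_j$ and $d_j(t-1)-1\le d_j(t)\le d_j(t-1)$, so the sequence is admissible.

Put $s=u-t$. In the maximum defining $d_j(u)$, the terms with $t<r\le u$ are non-positive, and the term $r=u$ is zero. Hence $d_j(u)=(d_j(t)-s)_+$. Since $\min\{\sigma_j,s\}\le d_j(t)\le\sigma_j$, we get $d_j(t)-d_j(u)=\min\{\sigma_j,s\}$. The demand therefore rises by exactly $\omega(s)$ between $t$ and $u$, while generation rises by at most $f(s)$. □

The single-ramp argument of [1] is the simplest application. Hold $y=b$ until a slot $t$ with $\Phi(t)\ge-Q/S$, which occurs within $S$ slots, and set $y=0$ afterwards. Sum (4) over $u\in[t+a,t+b]$ and let $S\to\infty$. This gives

$$Q_{\rm ms}\ge Q_{\rm ramp}.\tag{5}$$

During a single ramp, the storage can recharge between bands. The next lemma removes these opportunities when the bands grow quickly in length.

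**Lemma 4** (Separated Time Scales)**.** *Let $[a_k,b_k]$, $k=1,\dots,K$, be intervals of positive integers on which $g\ge0$, with $a_{k+1}\ge b_k+2$. Put $n_k=b_k-a_k+1$. For any integers $1\le L_k\le n_k$,*

$$Q_{\rm ms}\Big(1+\sum_{k<K}\frac{n_k}{L_{k+1}}\Big)\ge\sum_{k=1}^K\ \sum_{s=a_k+L_k-1}^{b_k}g(s).$$

The proof is in Appendix A. If the bands have similar lengths, this bound is weak: the operator can predict when the next sources will start, and raise generation just beforehand. Our first main result overcomes this by randomization.

**Theorem 5.** *Every system in Section II satisfies*

$$Q_{\rm ms}\ge\frac{14A_+-12A_-}{45}.$$

*Sketch of Proof.* We let $y$ decrease by random steps. When (4) is summed, $\Phi(t)$ receives a coefficient determined by the next step, which the operator has not yet seen. We design the steps so that this coefficient has conditional mean $1/2$, apart from the first and last steps. By (2), raising generation in advance then gains at most $Q/2$ in expectation, however many bands there are. The step distribution can still be tuned so that each shortfall duration is used with probability $7/15$ and each surplus duration with probability $6/15$. The full proof is in Appendix B. □

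### B. Sufficient Conditions

**Theorem 6.** *Every system in Section II has a causal robust algorithm with $Q=A_+$. The algorithm does not depend on $T$, works from any initial storage level, and divides the storage into fixed private slices. It keeps*

$$|\Phi(t)|\le\sum_{s\ge1}\big(g(s)_+-g(s-1)_+\big)_+ .$$

*Sketch of Proof.* A nonlinear rule converts two unit-rate signals with crossing times $a\le b$ into two with crossing times $a-1$ and $b+1$. It uses a slice of size $b-a+1$ and lowers the ramp curve by one on $[a,b]$. Scaled copies of this rule remove $g_+$ layer by layer. The remaining signals can be split linearly among the generators. The full proof is in Appendix C. □

Combining (5) with Theorems 5 and 6 gives the following.

**Corollary 7.** *If $B\le1$, then $Q_{\rm ms}=A_+$. If $A_-\le A_+$, then $\frac2{45}A_+\le Q_{\rm ms}\le A_+$.*

### C. Discussion & Comparison with Prior Work

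The hypothesis $A_-\le A_+$ extends the condition $R\le\Delta$ of [1]. Suppose that the total ranges of sources and generators agree and that all crossing times are integers. Then

$$\sum_{s\ge1}g(s)=\sum_i\frac{C_i^2}{2R_i}-\sum_j\frac{G_j^2}{2\Delta_j},$$

which is (1) summed over the system. Whenever this quantity is non-negative, $A_-\le A_+$. In this regime the signed area (1) must be replaced by the positive area, and no way of sharing storage improves on Theorem 6 by more than a factor of $22.5$.

The VGSP certificate of [1] makes a second simplification: each pair serves a fixed fraction of the demand plus a precomputed schedule. This can cost an unbounded factor. For an integer $N\ge2$, take one source with $G=2N$ and $\Delta=2$, and unit-rate generators on $[0,N-1]$ and $[0,N+1]$. On the integers, $g(N)=1$ and $g$ vanishes elsewhere, so $Q_{\rm ms}=1$.

Now let the two pairs serve fractions $\eta$ and $1-\eta$ with total storage $Q$. Comparing the constant demands $0$ and $2N$ in the first pair gives $2N\eta\le N-1+2Q/T$. In the second pair, there is a slot $t\le T-N$ at which the storage output under demand $0$, minus that under demand $2N$, is at least $-2Q/(T-N)$. From that slot, ramp the low sequence up and the high sequence down. After $s\le N$ slots this difference has grown by at least $2(1-2\eta)s$. Summing over $s$, using (2), and letting $T\to\infty$ gives $Q\ge(N+1)/2$.

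## IV. Multi-stage versus Two-stage Requirements

We now show that sharing can succeed with foresight and fail without it. Fix $K\ge1$ and an even integer $N\ge8$. Put $\tau_k=N^{2k-1}$ and $\sigma_k=N^{2k}$. The system $\mathcal E(K,N)$ has $K$ generators and $K$ sources:

- For $1\le k\le K$, generator $k$ has output interval $[0,2/\tau_k]$ and rate $R_k=2/\tau_k^2$.
- For $1\le k<K$, source $k$ has range $8/\sigma_k$ and rate $\Delta_k=8/\sigma_k^2$.
- Source $0$ has crossing time $1$ and range $\sum_{k=1}^K2/\tau_k-\sum_{k=1}^{K-1}8/\sigma_k>0$.

The total ranges agree. Thus, for $s\ge1$,

$$g(s)=\sum_{k=1}^KR_k(\tau_k-s)_+-\sum_{k=1}^{K-1}\Delta_k(\sigma_k-s)_+.\tag{6}$$

For large $N$, this curve has $K$ shortfalls of area close to $1$, separated by surpluses of area close to $4$.

**Theorem 8.** *The system $\mathcal E(K,N)$ satisfies*

$$\frac{(1-7/N)^2}{1+K/N}\,K\le Q_{\rm ms}\le K,\qquad Q_{\rm 2s}\le1+\frac{5K}N,\qquad Q_{\rm ramp}\le1+\frac{2K}N.$$

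*Sketch of Proof.* The multi-stage lower bound follows from Lemma 4. For the two-stage bound, we test feasibility against an arbitrary price sequence. One unit of storage earns the total upward variation of the price. We smooth the price at successive time scales and show that each shortfall is paid for by the variation removed at its own scale, together with the adjacent surplus. These payments telescope. The full proof is in Appendix D. □

In this system, splitting the demand in proportion to the generator ranges needs a slice of at most $C_k^2/(2R_k)=1$ for each generator. Hence the VGSP scheme is optimal here as $N\to\infty$, although a two-stage analysis would suggest that it overbuilds by a factor of $K$. Our second main result shows that such a discrepancy cannot be much larger.

**Theorem 9.** *Fix $K\ge1$. Over all systems in Section II with $\min\{m,n\}\le K$ and $A_+>0$,*

$$K\le\sup\frac{Q_{\rm ms}}{Q_{\rm 2s}}\le K+2\sqrt K+2,\qquad \sup\frac{Q_{\rm ms}}{Q_{\rm ramp}}=K.$$

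*Proof.* Both lower bounds follow from Theorem 8 as $N\to\infty$. Theorem 6 and (3) give $Q_{\rm ms}\le A_+\le BQ_{\rm ramp}\le KQ_{\rm ramp}$. It remains to bound $A_+$ in terms of $Q_{\rm 2s}$. We use one fixed demand sequence, so foresight is of no help against the argument.

Let $s_1<s_2<\cdots$ be the integers at which $g>0$, and let $p=\lceil\sqrt B\rceil$. Delete the indices in one residue class modulo $p+1$, chosen so that the retained values $g(s_i)$ sum to at least $pA_+/(p+1)$. For a retained index $i$, let $u_i$ be the number of deleted indices below $i$, and put $t_i=u_i-s_i$. We shift the time origin so that all these slots lie in the horizon.

For consecutive retained indices $i<i'$,

$$s_{i'}-s_i\ge i'-i=1+u_{i'}-u_i,$$

with equality if $s_i$ and $s_{i'}$ lie in the same band. So the $t_i$ strictly decrease and form at most $B$ intervals. The $u_i$ are non-decreasing and take consecutive values. Each value occurs $p$ times, except that the first and last may occur less often. As a multiset, the $u_i$ therefore form at most $p$ intervals.

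Let $U(r)=\max\{u_i:t_i\ge r\}$, with $U(r)=\min_iu_i$ if the set is empty, and put $y(r)=(U(r)-r)_+$. Then $U$ is non-increasing and $U(t_i)=u_i$. Lemma 3 therefore applies to every pair $(t_i,u_i)$. By (2),

$$\frac p{p+1}A_+\le\sum_i\Phi(u_i)-\sum_i\Phi(t_i)\le(p+B)Q.$$

Thus $A_+\le(B+1+p+B/p)\,Q_{\rm 2s}\le(B+2\sqrt B+2)\,Q_{\rm 2s}$. □

## V. Conclusion

For a single bus with constant uncertainty bounds and lossless storage, private slices of total size $A_+$ always suffice. Sharing saves at most a constant factor when $A_-\le A_+$. In the systems $\mathcal E(K,N)$ it saves asymptotically nothing, although with foresight it would save a factor of $K$. This factor is asymptotically the worst possible.

These systems use widely separated time scales, so they establish a worst case and need not describe a typical grid. We have not determined $Q_{\rm ms}$ exactly for general systems with several bands. We also do not know whether the constant-factor bound holds for arbitrarily large $A_-/A_+$. Time-varying bounds, efficiency losses and congestion are not covered.

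## Appendix A: Proof of Lemma 4

Fix a causal robust algorithm with capacity $Q$ on a sufficiently long horizon. By causality, we may choose $y(t+1)$ after observing $\Phi(t)$.

Hold $y=b_K$ until a slot $t_K\le S$ with $\Phi(t_K)\ge-Q/S$. For $k=K-1,\dots,1$, hold $y=b_k$ from slot $t_{k+1}+1$ through the first slot $t_k$ that satisfies

$$a_{k+1}\le t_k+b_k+1-t_{k+1}\le a_{k+1}+L_{k+1}-1,\qquad \Phi(t_k)\ge-\frac{Q}{L_{k+1}}.$$

The first condition describes $L_{k+1}$ consecutive slots after $t_{k+1}$, so $t_k$ exists by (2). After $t_1$, set $y=0$.

The numbers $t_k+b_k$ increase with $k$. Hence Lemma 3 applies to $(t_k,u)$ for all $u\in U_k$, where

$$U_1=[t_1+a_1,\,t_1+b_1],\qquad U_k=(t_{k-1}+b_{k-1},\,t_k+b_k]\quad(k\ge2).$$

The sets $U_k$ partition an interval of slots. Moreover, $U_k-t_k$ lies in $[a_k,b_k]$ and contains $[a_k+L_k-1,b_k]$. Summing (4) gives

$$Q\ge\sum_{k=1}^K\ \sum_{s=a_k+L_k-1}^{b_k}g(s)-\sum_{k<K}\frac{n_kQ}{L_{k+1}}-\frac{n_KQ}S.$$

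Let $S\to\infty$. □

## Appendix B: Proof of Theorem 5

Assume $A_+>0$. Let $[a,b]$ be the smallest interval containing all bands, and put $W=b-a+1$. For $1\le z\le W$, let $\pi(z)=8/15$ if $g(z+a-1)>0$, and $\pi(z)=3/5$ otherwise.

### A. The Random Steps

**Lemma 10.** *There is a Markov chain $W+1=z_0>z_1>\dots>z_\kappa=0$ that visits each $z\in[1,W]$ with probability $\pi(z)$. Its number of skipped states $w_t=z_t-z_{t+1}-1$ has conditional mean $1/2$ whenever $2\le z_t\le W$.*

*Proof.* Put $\pi(W+1)=1$, $J(1)=1/5$ and $J(W+1)=0$. For $2\le z\le W$, define

$$\rho(z)=1-\pi(z-1)-\frac{\pi(z)}2\in\Big[\frac1{10},\frac15\Big],\qquad J(z)=\frac2{z-1}\sum_{s=2}^z\rho(s)\in\Big[\frac15,\frac25\Big].$$

For $2\le z\le W+1$, define

$$x_2(z)=1-\pi(z-1)-J(z-1),\qquad x_3(z)=z\Big(\frac{J(z-1)}{z-1}-\frac{J(z)}z\Big),$$

and $x_1(z)=\pi(z)-x_2(z)-x_3(z)$.

These numbers are non-negative. First, $x_2(z)\ge1-\frac35-\frac25=0$. For $z\le W$, the identity $(z-1)J(z)=(z-2)J(z-1)+2\rho(z)$ gives

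$$x_3(z)=\frac{2\,(J(z-1)-\rho(z))}{z-1}\ge0,\qquad x_2(z)+\frac{z-1}2x_3(z)=\frac{\pi(z)}2.\tag{7}$$

The second equation implies $x_1(z)\ge0$. At the initial state, $x_3(W+1)\ge0$ and $x_1(W+1)=\pi(W)-J(W)/W\ge0$.

From $z\ge2$, the chain moves to $z-1$, to $z-2$, or to a uniform point of $\{0,\dots,z-1\}$. These options have probabilities $x_1(z)/\pi(z)$, $x_2(z)/\pi(z)$ and $x_3(z)/\pi(z)$, respectively. From $1$ it moves to $0$. Equation (7) gives the conditional mean.

Suppose that the visiting probabilities are correct for all states above $z$. The probability of skipping $z$ is then

$$x_2(z+1)+\sum_{z'>z}\frac z{z'}\,x_3(z')=x_2(z+1)+J(z)=1-\pi(z).$$

Downward induction completes the proof. □

### B. The Lower Bound

Fix a causal robust algorithm with capacity $Q$ on a sufficiently long horizon. Hold $y=b$ until a slot with $\Phi\ge-Q/S$, and relabel that slot $0$. Draw the chain of Lemma 10 and put

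$$y(t)=z_t+a-2\quad(0\le t<\kappa),\qquad y(t)=(a-2-t+\kappa)_+\quad(t\ge\kappa).$$

For $z_{t+1}<z<z_t$, let $u=t+z+a-1$. Then $t<u\le t+y(t)$. For $t<r\le u$,

$$r+y(r)\le\max\{r,\ t+z_{t+1}+a-1\}\le u.$$

Thus (4) applies. For fixed $t$, these slots $u$ fill $[t+z_{t+1}+a,\ t+z_t+a-2]$. The ranges for successive $t$ are adjacent and disjoint. Hence (2) gives, for every outcome of the chain,

$$Q\ge\sum_{t<\kappa}w_t\Phi(t)+\sum_{z\text{ skipped}}g(z+a-1).$$

The last sum has expectation $\frac7{15}A_+-\frac6{15}A_-$. In the first sum, the term $t=0$ is at least $-WQ/S$, and a term with $z_t=1$ vanishes. By causality, $\Phi(t)$ is determined by $z_0,\dots,z_t$. Therefore

$$\mathbb E\sum_{1\le t<\kappa}w_t\Phi(t)=\frac12\,\mathbb E\sum_{t\ge1:\ z_t\ge2}\Phi(t)\ge-\frac Q2,$$

because the slots in the last sum are consecutive. Letting $S\to\infty$ gives $\frac32Q\ge\frac7{15}A_+-\frac6{15}A_-$. □

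## Appendix C: Proof of Theorem 6

A *signal* of rate $\rho$ and crossing time $\tau$ takes values in $[0,\rho\tau]$ and changes by at most $\rho$ per slot. The *curve* of a family of signals is $\sum\rho\min\{s,\tau\}$. Signals with equal crossing times can be added, or split proportionally, without changing the curve.

Write $\operatorname{clip}(x;l,h)=\min\{\max\{x,l\},h\}$. This function changes by at most one if each of its arguments does.

### A. The Exchange Rule

**Lemma 11.** *Let $x,y$ be unit-rate signals with integer crossing times $1\le a\le b$, respectively, and let $L=b-a+1$. From any $q(0)\in[0,L]$, one can causally produce unit-rate signals $x',y'$ with crossing times $a-1$ and $b+1$ such that*

$$e(t):=x'(t)+y'(t)-x(t)-y(t)\in[-1,1],\qquad q(t):=q(t-1)+e(t)\in[0,L].$$

*Proof.* At time $t$, set

$$k=q(t-1)+y-L,\quad v=\operatorname{clip}(x-k;0,1),\quad y'=y+v,\quad x'=\operatorname{clip}(x-v;0,a-1).$$

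The outputs lie in the required ranges. Since $x-v\in[-1,a]$, we have $e=x'-(x-v)\in[-1,1]$.

If $e<0$, then $x-v>a-1$. Hence $v<1$, and so $x-v\le k$. It follows that

$$k+e\ge a-1,\qquad a-1\le x+e<x.\tag{8}$$

If $e>0$, then $x-v<0$. Hence $v>0$, and so $x-v\ge k$. It follows that

$$k+e\le0,\qquad x<x+e\le1.\tag{9}$$

Now $q(t)=k+e-y+L$. By (8), a discharge leaves $q(t)\ge b-y\ge0$. By (9), a charge leaves $q(t)\le L$.

For the rate of $y'$, write $y'=\operatorname{clip}(c;y,y+1)$ with $c(t)=L-q(t-1)+x(t)$. Then $c(t+1)-c(t)=x(t+1)-(x(t)+e(t))$. This lies in $[-1,1]$ by (8), (9) and the constraints on $x$.

For the rate of $x'$, write

$$x'=\operatorname{clip}\big(\operatorname{clip}(k;x-1,x);0,a-1\big).$$

By (8) and (9), replacing $k$ by $k+e$ leaves this value unchanged. Finally, $k(t+1)-(k(t)+e(t))=y(t+1)-y(t)\in[-1,1]$. □

### B. Integer Crossing Times

Consider a source with $G=k\Delta+r$, where $k$ is an integer and $0<r<\Delta$. Let $\psi(x)$ be the length of the set $\{\xi\in[0,x]:\xi\bmod\Delta<r\}$. Split its value $x$ into $\psi(x)$ and $x-\psi(x)$.

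Both functions are non-decreasing. Over any interval of length $\Delta$ they increase by $r$ and $\Delta-r$, respectively. The two parts are therefore signals with these rates and with crossing times $k+1$ and $k$. Their curve equals $\min\{\Delta s,G\}$ at integers $s$. We may thus start with signals of integer crossing times whose curve agrees with $\omega$ on the integers. Signals of crossing time zero are discarded throughout.

### C. Removing the Shortfall

Let $0=\ell_0<\ell_1<\dots<\ell_M$ be the values of $g_+$ on the non-negative integers, and put $F_h=\min\{\omega,f+\ell_h\}$. Each $F_h$ is concave, vanishes at zero and is eventually constant. On the integers, it is therefore the curve of a family with total rate

$$\nu_h(s)=2F_h(s)-F_h(s-1)-F_h(s+1)\ge0$$

at each crossing time $s\ge1$. We start at $F_M=\omega$.

Put $\theta=\ell_h-\ell_{h-1}$. Passing from $F_h$ to $F_{h-1}$ subtracts $\theta$ on the integer set $U=\{s:g(s)\ge\ell_h\}$. For each maximal interval $[a,b]$ of $U$, this removes rate $\theta$ at each of $a$ and $b$ (so $2\theta$ if $a=b$). It adds rate $\theta$ at each of $a-1$ and $b+1$.

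Removals occur inside $U$ and additions outside it. Since $\nu_{h-1}\ge0$, the rates to be removed are available. Lemma 11, scaled by $\theta$, performs each exchange with a private slice of size $\theta(b-a+1)$ and power at most $\theta$.

Summed over all layers, the slice sizes equal $A_+$. The power bounds sum to the upward variation of $g_+$. Any initial storage level can be distributed among the slices.

### D. Splitting among the Generators

Let the final signals have rates $\rho_l$ and crossing times $T_l$. Their curve equals $\min\{\omega,f\}$ on the integers and is linear in between. Since $f$ is concave,

$$\sum_l\rho_l\min\{s,T_l\}\le\sum_iR_i\min\{s,\tau_i\}\quad\text{for all real }s\ge0.\tag{10}$$

We claim that there are fractions $\eta_{li}\ge0$ with

$$\sum_i\eta_{li}=1,\qquad\sum_l\eta_{li}\rho_l\le R_i,\qquad C_i':=\sum_l\eta_{li}\rho_lT_l\le C_i.$$

This is a form of Blackwell's comparison theorem for dichotomies [10], and we include the short argument. If no such fractions exist, separation gives $\alpha_i,\beta_i\ge0$ such that $\Psi(x)=\min_i(\alpha_ix+\beta_i)$ satisfies

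$$\sum_l\rho_l\Psi(T_l)>\sum_i(\alpha_iC_i+\beta_iR_i)\ge\sum_iR_i\Psi(\tau_i).$$

The function $\Psi$ is non-negative, non-decreasing, concave and piecewise linear. On the finitely many positive crossing times involved, it is a non-negative combination of functions $\min\{s,\cdot\}$. This contradicts (10).

The ranges $C_i'$ sum to $\sum_jG_j$. By the assumption in Section II-B, we can choose constants in $[P_i^{\min},P_i^{\max}-C_i']$ that sum to zero. Generator $i$ outputs its constant plus its fractions of the final signals. All constraints are then met. □

## Appendix D: Proof of Theorem 8

### A. The Multi-stage and Single-ramp Bounds

Each generator term in (6) sums to at most $R_k\tau_k^2/2=1$ over $s\ge1$. Hence $Q_{\rm ms}\le A_+\le K$.

For $s\ge\sigma_{k-1}$, the source terms in (6) total at most

$$\sum_{j\ge k}\frac8{\sigma_j}\le\frac{10}{\sigma_k}=5R_k\sigma_{k-1}.$$

Thus $g(s)\ge R_k(b_k-s)$ on $[a_k,b_k]$, where $a_k=\sigma_{k-1}$ and $b_k=(N-5)\sigma_{k-1}$. Apply Lemma 4 with $L_k=\sigma_{k-1}$. We have $n_k/L_{k+1}\le1/N$, and each inner sum is at least $R_k(N-7)^2\sigma_{k-1}^2/2=(1-7/N)^2$. This proves the lower bound on $Q_{\rm ms}$.

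For $Q_{\rm ramp}$, note that generator $k$ contributes at most $2/N$ outside $[\sigma_{k-1},\tau_k]$. An interval that meets $r\ge1$ of these ranges contains $r-1$ of the gaps $[\tau_k,\sigma_k]$. On each such gap, source $k$ subtracts at least $4(1-1/N)^2\ge1$. So every interval sum is at most $1+2K/N$.

### B. A Dual Condition for Two-stage Feasibility

For a finitely supported $\varphi:\mathbb Z\to\mathbb R$, let $V(\varphi)=\frac12\sum_t|\varphi(t+1)-\varphi(t)|$. For an integer $\tau\ge1$, let

$$\lambda_\tau(\varphi)=\min_x\sum_t\big[\varphi(t)_+(\tau-x(t))+\varphi(t)_-\,x(t)\big],$$

where $x$ ranges over unit-rate signals with crossing time $\tau$. Then $\max_x\sum_t\varphi(t)x(t)=\tau\sum_t\varphi(t)_+-\lambda_\tau(\varphi)$. Also, $\lambda_1=0$ and

$$|\lambda_\tau(\varphi)-\lambda_\tau(\psi)|\le\tau\|\varphi-\psi\|_1.\tag{11}$$

Suppose first that $q(0)$ may depend on the demand. For $\varphi$ supported on the horizon, summation by parts shows that the maximum of $\sum_t\varphi(t)(q(t-1)-q(t))$ is $QV(\varphi)$. The feasible supply sequences form a compact convex set. Comparing support functions, and cancelling the equal total ranges, we find that every demand sequence can be served if

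$$\sum_{k=1}^KR_k\lambda_{\tau_k}(\varphi)-\sum_{k=1}^{K-1}\Delta_k\lambda_{\sigma_k}(\varphi)\le QV(\varphi)\quad\text{for all }\varphi.\tag{12}$$

Under (12), the initial level can in fact be fixed. Extend a given demand by $D_j(1-t)=D_j(t)$, and take a feasible dispatch on the doubled horizon. Its mirror image $(P_i(1-t),\,Q-q(-t))$ is also feasible. The average of the two has $q(0)=Q/2$. Hence (12) implies $Q_{\rm 2s}\le Q$.

### C. Separating One Time Scale

Let $M_L\varphi(t)=\frac1L\sum_{j=0}^{L-1}\varphi(t+j)$.

**Lemma 12.** *For integers $L>\tau\ge1$,*

$$\frac2{\tau^2}\lambda_\tau(\varphi)\le V(\varphi),\tag{13}$$

$$\Big(1-\frac\tau L\Big)\frac2{\tau^2}\lambda_\tau(\varphi)\le V(\varphi)-V(M_L\varphi)+\frac2{L^2}\lambda_{2L}(\varphi).\tag{14}$$

*Proof.* Call $c\ge0$ a *$\tau$-cover* if $c(t)+c(t')\ge\tau-|t-t'|$ whenever $\varphi(t)\varphi(t')<0$. Its cost is $\sum_t|\varphi(t)|c(t)$.

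The minimum cost is $\lambda_\tau(\varphi)$. Indeed, a signal $x$ gives the cover that equals $\tau-x$ where $\varphi>0$ and $x$ elsewhere. Conversely, the standard Lipschitz extension formula turns a cover into the signal

$$x(t)=\min\Big\{\tau,\ \min_{t':\,\varphi(t')<0}\big(c(t')+|t-t'|\big)\Big\},$$

which has $x\le c$ where $\varphi<0$ and $\tau-x\le c$ where $\varphi>0$.

Fix a window $I=[l,r]$. Let $V_I^+$ and $V_I^-$ be the upward and downward variations of $\varphi$ on $I$. Extend $\varphi|_I$ by its end values to a function $\psi$ on $\mathbb Z$, and let $\chi$ be the indicator of $\psi>0$. The unit-rate signal $x(t)=\sum_{j=0}^{\tau-1}\chi(t-j)$ gives a function supported on $I$ that covers all pairs within $I$. Its cost is at most

$$\sum_{j=0}^{\tau-1}\sum_{t\in\mathbb Z}\psi(t)\big(\chi(t)-\chi(t-j)\big),$$

since every term is non-negative. Put $S_j(t)=\sum_{i=0}^{j-1}\chi(t-i)\in[0,j]$. Summation by parts shows that the inner sum equals

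$$j\varphi(r)_+-j\varphi(l)_+-\sum_tS_j(t)\big(\psi(t+1)-\psi(t)\big).$$

The cost is therefore at most $\frac{\tau^2}2\big[V_I^-+\varphi(r)_+-\varphi(l)_+\big]$. Reversing time gives a second choice, with cost at most $\frac{\tau^2}2\big[V_I^++\varphi(l)_+-\varphi(r)_+\big]$.

Since $V_I^+-V_I^-=\varphi(r)-\varphi(l)$, the smaller of the two bounds is

$$\frac{\tau^2}2\big[\min\{V_I^+,V_I^-\}+\mu_I\big].$$

Here $\mu_I=\min\{|\varphi(l)|,|\varphi(r)|\}$ if the end values have opposite signs, and $\mu_I=0$ otherwise. Taking a window whose interior contains the support of $\varphi$ proves (13).

Next, add these local covers over all windows $I=[l,l+L]$. A pair at distance less than $\tau$ lies in at least $L-\tau$ windows. Therefore

$$(L-\tau)\frac2{\tau^2}\lambda_\tau(\varphi)\le\sum_I\min\{V_I^+,V_I^-\}+\sum_I\mu_I.$$

The first sum equals $L\,[V(\varphi)-V(M_L\varphi)]$, because

$$2\min\{V_I^+,V_I^-\}=V_I^++V_I^--|\varphi(l+L)-\varphi(l)|.$$

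For the second sum, let $c$ be an optimal $2L$-cover. Then $L\mu_I\le|\varphi(l)|c(l)+|\varphi(l+L)|c(l+L)$, so $\sum_I\mu_I\le2\lambda_{2L}(\varphi)/L$. Dividing by $L$ proves (14). □

### D. Telescoping over the Time Scales

Let $\varphi_0=\varphi$ and $\varphi_k=M_{\sigma_k/2}\varphi_{k-1}$, and write $V_k=V(\varphi_k)$. Averaging does not increase $V$, and $\|\psi-M_L\psi\|_1\le LV(\psi)$. Consequently,

$$\|\varphi-\varphi_{k-1}\|_1\le\sigma_{k-1}V_0.$$

By (11), replacing $\varphi$ with $\varphi_{k-1}$ in the terms of index $k$ in (12) changes them by at most

$$\Big(\frac2{\tau_k}+\frac8{\sigma_k}\Big)\sigma_{k-1}V_0\le\frac3NV_0.$$

For $k<K$, apply (14) to $\varphi_{k-1}$ with $\tau=\tau_k$ and $L=\sigma_k/2$. Here $2/\tau^2=R_k$, $2/L^2=\Delta_k$ and $\tau/L=2/N$. Using (13) to remove the factor $1-\tau/L$, we obtain

$$R_k\lambda_{\tau_k}(\varphi)-\Delta_k\lambda_{\sigma_k}(\varphi)\le V_{k-1}-V_k+\frac5NV_0.$$

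For $k=K$, (13) gives $R_K\lambda_{\tau_K}(\varphi)\le V_{K-1}+3V_0/N$. Adding these inequalities proves (12) with $Q=1+5K/N$. □
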